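# On the Price of an Unknown Horizon in Blackwell Approachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex set that can be approached by a given deadline can also be approached without one. We determine how much speed is lost. Let $n^\beta$ and $n^\alpha$ be the optimal cumulative distances to the target with and without knowledge of the horizon $n$. In Blackwell's original model, where actions are sampled, the possible pairs are exactly those with $0\le\beta\le 1/2$ and $\beta\le\alpha\le 1/(3-2\beta)$. The upper bound holds for every finite game in every dimension, and is achieved by adding a small hinge penalty to the scalarized game. In the model with expected payoffs, every pair $0\le\beta\le\alpha\le1/2$ occurs. In particular, we give a finite game with four linear constraints whose violation can be kept at most $5$ at any announced horizon, although every anytime strategy suffers $\Omega(\sqrt n)$. This is the largest possible gap.

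## 1 Introduction

Approachability (Blackwell, 1956) is a basic model of online decision making with several objectives. It underlies algorithms for regret minimization, calibration and constrained learning (Cesa-Bianchi and Lugosi, 2006; Perchet, 2014). A player and Nature repeatedly choose actions, which produce vector payoffs $g_1,g_2,\ldots$. The player wants the average payoff to converge to a closed convex set $C$. After $t$ rounds, performance is measured by the *deficit*

$$
D_t=t\cdot\operatorname{dist}\Big(\frac1t\sum_{s\le t}g_s,\;C\Big).\tag{1}
$$

When $C$ is described by linear constraints, $D_t$ is comparable to their largest cumulative violation.

Blackwell distinguished two versions of the problem. In approachability, one strategy must work at all times. In weak approachability, the strategy may depend on the horizon. The notions differ for nonconvex sets (see Vieille, 1992). For convex sets they coincide, and a deficit of $O(\sqrt n)$ is available in both.

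Later work sought finer rates. Perchet and Mannor (2013) gave geometric conditions for bounded deficit and for deficit of order $\sqrt n$. Other norms and the dependence on dimension were studied by Shimkin (2016), Kwon (2021) and Lee et al. (2022). Dann et al. (2024) studied reductions that preserve the optimal rate of an instance, defined at a fixed horizon.

Does the optimal rate of a convex target depend on knowing the horizon? Experience with regret suggests that it does not. For prediction with experts, the doubling trick loses only a constant, and research has concentrated on that constant (Luo and Schapire, 2014). For two experts, Harvey et al. (2020) showed that the optimal anytime regret is about $0.65\sqrt n$, against $0.40\sqrt n$ at a known horizon. For convex targets in finite games, we know of no earlier separation by more than a constant. Nor do we know of a general way to turn a fast known-horizon rate into an anytime rate below $\sqrt n$.

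This paper settles the question at the level of exponents. The loss can be polynomial, and its extent depends on how payoffs are counted. With sampled actions, a known-horizon deficit of $n^\beta$ always yields an anytime deficit of $n^{1/(3-2\beta)}$ up to logarithms, and every exponent between these two occurs. With expected payoffs, the same upper bound holds for two constraints but fails for three. With four constraints, the known-horizon deficit can be bounded while the anytime deficit is of order $\sqrt n$.

**Notations.** We write $x_+=\max\{x,0\}$, and $\Delta(I)$ for the distributions on a finite set $I$. Logarithms are natural. Constants in $O,\Omega,\Theta$ and $\asymp$ may depend on the game and the target. The value of a matrix $\ell$ is $\operatorname{val}(\ell)=\min_{x\in\Delta(I)}\max_j\sum_i x_i\ell_{ij}$.

## 2 The Terminal and Maximal Deficits

Fix finite action sets $I,J$, payoffs $g:I\times J\to\mathbb R^d$, a nonempty closed convex set $C$ and a norm. Extend $g$ bilinearly to mixed actions. In round $t$, knowing the past, the player chooses $x_t\in\Delta(I)$ and Nature chooses $j_t\in J$, possibly at random. There are two standard conventions.

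- In the **sampled model** (Blackwell, 1956), an action $i_t\sim x_t$ is drawn independently of $j_t$, and $g_t=g(i_t,j_t)$.
- In the **mean model** (Abernethy et al., 2011; Dann et al., 2024), $g_t=g(x_t,j_t)$.

With $\sigma$ and $\tau$ ranging over strategies of the player and Nature, define

$$
V_n=\inf_\sigma\sup_\tau\mathbb ED_n,\qquad
\underline M_n=\inf_\sigma\sup_\tau\max_{t\le n}\mathbb ED_t,\qquad
M_n=\inf_\sigma\sup_\tau\mathbb E\max_{t\le n}D_t .
$$

Then $V_n\le\underline M_n\le M_n$. The first quantity is the optimal deficit at a known horizon.

The other two govern anytime strategies. If one strategy guarantees $\mathbb ED_t\le f(t)$ for all $t$, with $f$ nondecreasing, then $f(n)\ge\underline M_n$. Conversely, convexity of $C$ makes deficits subadditive over blocks of rounds. Restarting on blocks of lengths $1,2,4,\ldots$ therefore gives one strategy with $\mathbb ED_n\le1+\sum_{2^k\le n}M_{2^k}$ for all $n$. Our anytime upper bounds concern $M_n$ and our lower bounds concern $\underline M_n$, so the results hold under either definition.

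We use Blackwell's theorem in the following form (see Perchet, 2014, Section 1). Call $C$ *approachable* if for every $y\in\Delta(J)$ there is $x\in\Delta(I)$ with $g(x,y)\in C$. In that case one strategy guarantees $\mathbb ED_t=O(\sqrt t)$ for all $t$, and in the mean model this bound holds on every path. Otherwise $V_n=\Omega(n)$.

For an approachable target, the two exponents are

$$
\beta=\limsup_{n\to\infty}\frac{\log(1+V_n)}{\log n},\qquad
\alpha=\limsup_{n\to\infty}\frac{\log(1+M_n)}{\log n}.
$$

They do not depend on the norm. For the target $\mathbb R^d_-$ we use the supremum norm. We write a pair of payoff coordinates as $(w+u,w-u)$, and let $U_t,W_t$ be the cumulative sums of $u,w$. For the target $\mathbb R^2_-$ this gives $D_t=(W_t+|U_t|)_+$.

## 3 A Penalized Approachability Algorithm

Consider the sampled model with an approachable target. Rescale so that $\|g(i,j)\|\le1/2$, and let $h_C$ be the support function of $C$. Define

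$$
\mathcal L=\Big\{\big(\langle\theta,g(i,j)\rangle-b\big)_{i,j}:\ \|\theta\|_*\le1,\ h_C(\theta)\le b\le\tfrac12\Big\}.
$$

Since $C$ meets the convex hull of the payoffs, $b\ge-1/2$. Thus $\mathcal L$ is a compact convex subset of $[-1,1]^{I\times J}$ containing $0$. Let the matrix $N_t$ count the plays of each action pair up to round $t$. The dual formula for distance gives

$$
D_t=\max_{\ell\in\mathcal L}\langle\ell,N_t\rangle,\tag{2}
$$

because directions with $h_C(\theta)>1/2$ contribute only negative values.

The algorithm has one integer parameter $m\ge2$. Set

$$
\varepsilon=\frac1{\sqrt{32m\log(2m)}}\le\frac18,\qquad
r(z)=\frac4\varepsilon\int_0^{|z|}\log(1+ms)\,ds,\qquad
R(\ell)=\sum_{i,j}r(\ell_{ij}).
$$

> **Algorithm 1: Penalized Approachability.** Start with $N_0=0$. In round $t$:
> 1. Compute $\ell^t=\arg\max_{\ell\in\mathcal L}\{\langle\ell,N_{t-1}\rangle-R(\ell)\}$.
> 2. Let $x_t$ attain the value of the matrix $\ell^t+\varepsilon|\ell^t|$, with absolute values taken entrywise.
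> 3. Draw $i_t\sim x_t$, observe $j_t$, and update the counts.

Blackwell's strategy and the reductions of Abernethy et al. (2011), Shimkin (2016) and Kwon (2021) also choose a scalarization and solve the resulting game. We follow that scheme with two changes. First, we solve the penalized game $\ell+\varepsilon|\ell|=(1-\varepsilon)\ell+2\varepsilon\ell_+$. Second, we regularize the entries of the scalarized matrix, using a variant of the hypentropy of Ghai et al. (2020). The one-step error of this regularizer is essentially proportional to the absolute value of the realized entry, so the penalty pays for it.

## 4 Theoretical Analysis

### 4.1 Upper Bounds

Restarting a horizon-$m$ strategy every $m$ rounds gives $M_n\le(n/m)V_m+O(m)$. Even when $V_m\asymp1$, this yields only $O(\sqrt n)$. Our first result replaces the last term by roughly $\sqrt m$.

**Theorem 4.1** (*Sampled model*). *Let $C$ be approachable and $\|g(i,j)\|\le1/2$. For all $n\ge1$ and $m\ge2$, Algorithm 1 guarantees*

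$$
\mathbb E\max_{t\le n}D_t\le\frac nm(10V_m+21)+46\,|I||J|\sqrt m\,\log^{3/2}(2m).
$$

*Consequently, $\alpha\le1/(3-2\beta)$.*

A bounded deficit at known horizons therefore implies an anytime deficit of $O(n^{1/3}\log^{3/2}n)$. Any polynomial improvement over $\sqrt n$ at known horizons gives a polynomial improvement at all times. The algorithm never runs a horizon-$m$ strategy. The existence of one enters only through the following lemma.

**Lemma 4.2.** *Every $\ell\in\mathcal L$ satisfies $\operatorname{val}(\ell+\varepsilon|\ell|)\le10(V_m+2)/m$.*

**Two constraints.** In the mean model, a different argument gives the same exponent for the quadrant.

**Theorem 4.3.** *In the mean model, suppose that $C=\mathbb R^2_-$ is approachable. For all $n\ge1$ and $m\ge2$,*

$$
M_n=O\Big(\frac nm(V_m+1)+\sqrt m\log^{3/2}(2m)\Big).
$$

*Consequently, $\alpha\le1/(3-2\beta)$.*

### 4.2 Lower Bounds

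**Tightness in the sampled model.** A single game realizes the whole range allowed by Theorem 4.1.

**Theorem 4.4.** *There is a $6\times2$ game with payoffs in $\mathbb R^3$ with the following property in the sampled model. Whenever $0\le\beta\le1/2$, $\beta\le\alpha\le1/(3-2\beta)$ and $\alpha>0$, some closed convex target has*

$$
V_n=\Theta(n^\beta),\qquad\underline M_n\asymp M_n=\Theta(n^\alpha).
$$

The pair $(0,0)$ is realized by $C=\mathbb R^d$. Theorems 4.1 and 4.4 thus determine all exponent pairs in the sampled model. The extreme pair $(0,1/3)$ does not need a curved target.

**Theorem 4.5.** *In the sampled model, there is an $8\times4$ game with target $\mathbb R^2_-$ such that $V_n\le41+4\log n$ and $\underline M_n\ge n^{1/3}/128$ for all $n$.*

**The largest gap in the mean model.** With more constraints, even a bounded terminal deficit gives no improvement over Blackwell's anytime bound.

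**Theorem 4.6.** *In the mean model, there is a $16\times4$ game with target $\mathbb R^4_-$ for which the following hold.*

*a. $V_n\le5$ for every $n$.*

*b. For all integers $m,K\ge1$, with $n=mK$, there is a random sequence of Nature's actions, independent of the player's actions, against which every strategy has*

$$
\max_{k\le K}\mathbb ED_{km}\ge\frac{\min\{K,\sqrt n\}}{32000}.
$$

*In particular, $\underline M_n\asymp M_n=\Theta(\sqrt n)$.*

*c. A restriction of the game to three constraints has $V_n=O(\log n)$ and still satisfies part b.*

Suppose that the constraints are checked at $K$ equally spaced times announced in advance. Restarting gives deficit at most $5K$, and Blackwell's strategy gives $O(\sqrt n)$. By part b, the better of these two strategies is optimal up to a constant, for every $K$.

**Corollary 4.7.** *In the mean model, the exponent pairs of approachable convex sets in finite games are exactly those with $0\le\beta\le\alpha\le1/2$.*

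## 5 Comments on the Results

**On the doubling trick.** Doubling needs a strategy tuned for round $n$ to be good before round $n$. Suppose that $D_t$ is a maximum of terms $\langle\ell,N_t\rangle$ over matrices of value zero. At time $t$, Nature can select a maximizing matrix and play optimally in it thereafter, which preserves the deficit in expectation. Hence $\underline M_n=V_n$. This covers external regret when no action is strictly dominated. In our examples, the player can incur a deficit and later remove it.

**On finiteness.** The dependence on the number of actions cannot be dropped from Theorem 4.1. Take a fine grid of mixed actions in Theorem 4.6 and declare them pure. The proof of part b still applies in the sampled model. The proof of part a gives $V_m\le6$ once the grid is fine enough for the given $m$. A bound without the factor $|I||J|$ would then fail at $m\approx n^{2/3}$.

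**Connections to earlier techniques.** Our lower bounds let Nature follow a random scalarization, in the spirit of the martingales of beliefs of Aumann and Maschler (1995). The game in Theorem 4.4 is a discrete fuel-control problem of the kind studied by Bather and Chernoff (1967). The use of curvature to obtain fast rates appears in Huang et al. (2017).

**Where the largest gap comes from.** The game in Theorem 4.6 mixes two subgames whose values in direction $w+\theta u$ are $\theta^2$ and $-\theta^2$. A quota forces the player to use the first, and a budget limits the second. Used together, their curvatures cancel and noise of order $\sqrt n$ remains. With a deadline, the player fills the quota first and spends the budget afterwards. The unspent budget acts as a regularizer of strength $\Theta(n)$, which vanishes by the deadline at no cost. An anytime player cannot afford to save this much.

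## 6 Conclusion

Weak approachability and approachability of convex sets are qualitatively equivalent, but their optimal rates can differ polynomially. We have determined all pairs of exponents in both standard models. We have not determined the optimal logarithmic factor in Theorem 4.1, its optimal dependence on $|I||J|$, or the full set of pairs realized by polyhedral targets.

## Overview of Appendix

Appendix A contains four tools. Appendix B proves the upper bounds. Appendices C and D treat the examples in the sampled and mean models.

## A Auxiliary Lemmas

The first three lemmas are standard.

**Lemma A.1.** *Let $\kappa>0$ and $\delta\ge0$. Suppose that bounded adapted variables satisfy $\kappa Y_t\le1$ and $\mathbb E[Y_t+\kappa Y_t^2\mid\mathcal F_{t-1}]\le\delta$. Then $\mathbb E\sup_{t\ge0}(\sum_{s\le t}Y_s-\delta t)\le1/\kappa$.*

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp(\kappa\sum_{s\le t}(Y_s-\delta))$ is a supermartingale. By Ville's inequality, the supremum exceeds $z$ with probability at most $e^{-\kappa z}$. Integrate over $z\ge0$. ∎

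**Lemma A.2.** *Let $A_0,\ldots,A_n>0$, and let $\theta_t$ maximize $\theta U_{t-1}-A_t\theta^2$ over $[-1,1]$. On every path,*

$$
W_n+|U_n|\le A_n+\sum_{t=1}^n\Big[w_t+\theta_tu_t+(A_{t-1}-A_t)\theta_t^2+\frac{u_t^2}{4A_t}\Big].
$$

*Proof.* Put $\phi_t(U)=\max_{|\theta|\le1}(\theta U-A_t\theta^2)$. Its derivative is the maximizer, which is $1/(2A_t)$-Lipschitz in $U$. Hence

$$
\phi_t(U_t)\le\phi_t(U_{t-1})+\theta_tu_t+u_t^2/(4A_t).
$$

Also $\phi_t(U_{t-1})\le\phi_{t-1}(U_{t-1})+(A_{t-1}-A_t)\theta_t^2$. Sum over $t$, and use $\phi_0(0)=0$ and $|U|\le\phi_n(U)+A_n$. ∎

**Lemma A.3.** *Let $f:\mathbb R^d\to[0,\infty)$ be convex. For $v$ in a bounded set, the distance from $(v,0)$ to the epigraph of $f$ is $\Theta(f(v))$.*

*Proof.* Use the Euclidean norm. The distance is at most $f(v)$. The nearest point $(v',\zeta)$ therefore lies in a fixed ball, on which $f$ is $L$-Lipschitz. Thus $f(v)\le\zeta+L\|v-v'\|$, which is at most $1+L$ times the distance. ∎

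**Lemma A.4.** *In the sampled model, let $w$ and $u=\xi+u'$ be functions of the action pair, and let $h,\rho\in(0,1/2]$. Suppose that for every $|\theta|\le h$, Nature has a mixed action $y(\theta)$ under which, for each pure action of the player,*

- *$\xi$ is a uniform sign independent of $u'$, and*
- *$\mathbb E[w+\theta u]\ge-h\rho/4$.*

*Then Nature can force*

$$
\max_{t\le n}\mathbb E\big[W_t+|U_t|\big]\ge\min\Big\{\frac1{32\rho},\frac{nh\rho}8\Big\}.
$$

*Proof.* Start from $s_0=0$. In round $t$, Nature plays $y(h\bar s_t)$, where $\bar s_t=(1-2\rho^2)s_{t-1}$, and then sets

$$
s_t=\bar s_t+\rho(1-s_{t-1}^2)\xi_t .
$$

By induction, $|s_t|\le|s_{t-1}|+2\rho(1-|s_{t-1}|)\le1$. Also $\mathbb Es_t^2\le(1-2\rho^2)\mathbb Es_{t-1}^2+\rho^2$, so $\mathbb Es_t^2\le1/2$.

Let $f_t=\mathbb E[W_t+hs_tU_t]$. Then

$$
\begin{aligned}
f_t-f_{t-1}&=\mathbb E[w_t+h\bar s_tu_t]+h\rho\,\mathbb E[1-s_{t-1}^2]-2h\rho^2\,\mathbb E[s_{t-1}U_{t-1}]\\
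&\ge h\rho/4-2h\rho^2\,\mathbb E|U_{t-1}|.
\end{aligned}
$$

Since $h\le1/2$, we have $\mathbb E[W_t+|U_t|]\ge f_t+\mathbb E|U_t|/2$. Suppose that the left side is at most $1/(32\rho)$ for all $t\le n$. If $f_{t-1}\ge0$, then $\mathbb E|U_{t-1}|\le1/(16\rho)$, so $f_t\ge f_{t-1}+h\rho/8$. Induction from $f_0=0$ gives $\mathbb E[W_n+|U_n|]\ge f_n\ge nh\rho/8$. ∎

## B Proof of the Upper Bounds

**Proof of Lemma 4.2.** Put $\delta=10(V_m+2)/m$ and suppose that the claim fails for $\ell$. By the minimax theorem, some $y\in\Delta(J)$ satisfies $\mathbb E_{j\sim y}[\ell_{ij}+\varepsilon|\ell_{ij}|]>\delta$ for every $i$. Write $\mu_i=\mathbb E_{j\sim y}\ell_{ij}$ and $e_i=\mathbb E_{j\sim y}|\ell_{ij}-\mu_i|$. Then

$$
\mu_i+\varepsilon|\mu_i|+\varepsilon e_i>\delta\qquad\text{for every }i.\tag{3}
$$

Let Nature draw her actions independently from $y$, against an arbitrary strategy. Set $X_t=\langle\ell,N_t\rangle$ and

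$$
\xi_t=\operatorname{sgn}(\ell_{i_tj_t}-\mu_{i_t})-\mathbb E_{j\sim y}\operatorname{sgn}(\ell_{i_tj}-\mu_{i_t}).
$$

Define a martingale by $\lambda_0=1/2$ and $\lambda_t=\lambda_{t-1}+\varepsilon\xi_t$, frozen once it leaves $[1/4,3/4]$. Since $\varepsilon\le1/8$, it stays in $[0,1]$. Given the past and $i_t$, each increment lies in an interval of length $2\varepsilon$. By the maximal Azuma–Hoeffding inequality, the probability of freezing by round $m$ is at most $2\exp(-1/(32\varepsilon^2m))=1/m$.

Before freezing, given the past and $i_t=i$, the increment of $\lambda_tX_t$ has mean $\lambda_{t-1}\mu_i+\varepsilon e_i$. We bound this mean using (3).

- If $\mu_i\ge0$, then $\lambda_{t-1}\ge1/4\ge(1+\varepsilon)/5$, so the mean is at least $\delta/5$.
- If $\mu_i<0$, then $\lambda_{t-1}\le3/4\le1-\varepsilon$, so the mean is at least $\delta$.

After freezing, the mean is at least $-1$. By (2), $D_m\ge(X_m)_+\ge\lambda_mX_m$. Hence

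$$
\mathbb ED_m\ge(m-1)\delta/5-1\ge m\delta/10-1=V_m+1 .
$$

This holds for every strategy, contradicting the definition of $V_m$. ∎

**Proof of Theorem 4.1.** Let $\Phi(N)=\max_{\ell\in\mathcal L}\{\langle\ell,N\rangle-R(\ell)\}$. On $[-1,1]$ we have $0\le r\le(4/\varepsilon)\log(2m)$. Therefore $\Phi(0)=0$ and

$$
D_t\le\Phi(N_t)+\frac4\varepsilon|I||J|\log(2m).\tag{4}
$$

Fix a round, and let $z=\ell^t_{i_tj_t}$ be the realized entry. Let $B_r\ge0$ be the Bregman divergence of $r$. First-order optimality of $\ell^t$ and separability of $R$ give, for every $\ell\in\mathcal L$,

$$
\langle\ell,N_{t-1}\rangle-R(\ell)\le\Phi(N_{t-1})-B_r(\ell_{i_tj_t},z).
$$

It follows that

$$
\Phi(N_t)-\Phi(N_{t-1})\le\sup_{z'\in\mathbb R}\{z'-B_r(z',z)\}\le z^*,
$$

where the maximizer $z^*$ solves $r'(z^*)=r'(z)+1$.

The inverse of $r'$ has derivative $\frac{\varepsilon}{4m}e^{\varepsilon|s|/4}$ at $s$. This equals $\frac\varepsilon4(|z|+1/m)$ at $s=r'(z)$, and changes by a factor of at most $2$ over a unit interval. Hence

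$$
\Phi(N_t)-\Phi(N_{t-1})\le Y_t+\frac1m,\qquad Y_t:=z+\frac\varepsilon2|z|.
$$

Since $Y_t^2\le2|z|$, we have $Y_t+\frac\varepsilon4Y_t^2\le z+\varepsilon|z|$. By the choice of $x_t$ and Lemma 4.2, the right side has conditional mean at most $\delta=10(V_m+2)/m$. Lemma A.1 with $\kappa=\varepsilon/4$, together with (4), gives

$$
\mathbb E\max_{t\le n}D_t\le n\Big(\delta+\frac1m\Big)+\frac4\varepsilon\big(1+|I||J|\log(2m)\big).
$$

The stated bound follows from $4\sqrt{32}<23$ and $\log(2m)\ge1$.

For the exponent, recall that $\beta\le1/2$. Fix $\beta'\in(\beta,1)$ and take $m=1+\lceil n^{2/(3-2\beta')}\rceil$. Then $M_n=O(n^{1/(3-2\beta')}\log^{3/2}(2n))$. Let $\beta'\downarrow\beta$. ∎

**Proof of Theorem 4.3.** Rescale so that $|u|,|w|\le1$. Put $\delta=2(V_m+3)/m$ and $\Lambda=2\sqrt{2m\log(2m)}+4$. Call $\theta\in[-1,1]$ *$\eta$-safe* if there are $x\in\Delta(I)$ and $c\in[-1,1]$ with

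$$
w(x,j)+\theta u(x,j)+\eta\,(u(x,j)-c)^2\le\delta\qquad\text{for all }j.\tag{5}
$$

The set $E_\eta$ of unsafe points is relatively open. By the Tarski–Seidenberg theorem, these sets form a semialgebraic family in $(\eta,\delta)$. The number of components in such a family is uniformly bounded (Bochnak et al., 1998, Chapter 2). Thus $E_\eta$ is a union of at most $Q$ intervals, where $Q$ depends only on the game.

*Step 1: every interval in $E_\eta$ has length at most $\Lambda\eta$.* The left side of (5) is convex in $(x,c)$. For unsafe $\theta$, the minimax theorem therefore gives $y(\theta)$ such that

$$
\mathbb E_{y(\theta)}[w+\theta u]+\eta\operatorname{Var}_{y(\theta)}(u)>\delta\qquad\text{for all }x.
$$

Suppose that a longer unsafe interval exists, and let $\theta_0$ be its midpoint. Nature plays $y(\theta_{t-1})$ and sets

$$
\theta_t=\theta_{t-1}+\eta\big(u_t-u(x_t,y(\theta_{t-1}))\big).
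$$

She freezes this martingale once it has moved by more than $\eta\sqrt{2m\log(2m)}$. It stays in the interval, and by Azuma–Hoeffding it freezes by round $m$ with probability at most $1/m$.

The increment of $W_t+\theta_tU_t$ has conditional mean above $\delta$ before freezing, and at least $-2$ afterwards. So every strategy has $\mathbb ED_m\ge(m-1)\delta-2\ge V_m+1$, a contradiction.

*Step 2: a potential.* Let $\eta_i=2^{-i}$ for $0\le i\le k=\lceil\log_2m\rceil$. By approachability and the minimax theorem, for each $\theta$ some $x$ has $w+\theta u\le0$ for all $j$. Since $\eta_k\le\delta$, every point is $\eta_k$-safe, with $c=0$.

The endpoints of the components of $E_{\eta_0},\ldots,E_{\eta_{k-1}}$ cut $[-1,1]$ into at most $2Qk+1$ closed pieces. The *level* of a piece is the least $i$ for which the whole piece is $\eta_i$-safe. The interior of a piece of level $i\ge1$ lies in $E_{\eta_{i-1}}$. By Step 1, these pieces have total length at most $2Q\Lambda\eta_i$.

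Define a continuous nondecreasing $\psi:\mathbb R\to[-1,1]$ as follows. It equals $-1$ on $(-\infty,0]$. It then rises through the pieces in order, with slope $2\eta_i$ on a piece of level $i$. Between consecutive pieces it stays constant on an interval of length $3$. It reaches $1$ at a point $L\le1+kQ\Lambda+6Qk$ and stays there. The convex function $\phi(U)=\int_0^U\psi$ satisfies $\phi(U)\ge|U|-2L$.

*Step 3: the strategy.* Let $U=U_{t-1}$. On $[U-1,U+1]$, the function $\psi$ takes values in a single piece, say of level $i$, and is $2\eta_i$-Lipschitz.

For $c\in[-1,1]$, let $\Gamma(c)$ be the set of $c'$ for which some $(x,c')$ witnesses that $\psi(U+c)$ is $\eta_i$-safe. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $c$. Play the corresponding $x$, and write $\theta=\psi(U+c)$. Smoothness and convexity give

$$
\phi(U+u)\le\phi(U+c)+\theta(u-c)+\eta_i(u-c)^2\le\phi(U)+\theta u+\eta_i(u-c)^2.
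$$

By (5), $W_t+\phi(U_t)$ increases by at most $\delta$ per round. Hence $D_t\le\delta t+2L$, which is the stated bound. The exponent follows as in Theorem 4.1. ∎

## C Proof of the Lower Bounds in the Sampled Model

**Proof of Theorem 4.4.** The player chooses $(a,c)\in\{\pm1\}\times\{-2,0,2\}$, and Nature chooses $b\in\{\pm1\}$. The payoff is $(ab+c,|c|,0)$. If either side chooses its sign uniformly in every round, then the $\xi_t=a_tb_t$ are independent uniform signs. Write

$$
X_t=\sum_{s\le t}\xi_s,\qquad U_t=\sum_{s\le t}(\xi_s+c_s),\qquad Z_t=\sum_{s\le t}|c_s|.
$$

Set $p=2-2\beta$, and define $q$ by $1/p+1/q=1/(1-\alpha)$. The hypotheses give $1\le q\le p\le2$. With $\gamma=q/(p+q)\le1/2$,

$$
\alpha=1-p\gamma=1-q(1-\gamma).
$$

Take $C=\{(u,z,\zeta):\zeta\ge|u|^q+|z|^p\}$. By Lemma A.3,

$$
D_t\asymp t^{1-q}|U_t|^q+t^{1-p}Z_t^p.\tag{6}
$$

Both upper bounds use a threshold rule with levels $B_t\ge3$. The player draws $a_t$ uniformly. If $|U_{t-1}|>B_t$, the player *pushes*, choosing $c_t=-2\operatorname{sgn}U_{t-1}$. Otherwise $c_t=0$. A push decreases $|U|$ by at least $1$.

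*Upper bound on $V_n$.* Take $B_t=n-t+3$. By induction, $|U_t|\le n-t+4$, so $|U_n|\le4$. If the first push occurs in round $t_0$, then $n-t_0+3<|X_{t_0-1}|$. Hence $Z_n\le2\max_{t\le n}|X_t|$, and Doob's inequality gives $\mathbb EZ_n^2\le16n$. By (6) and $p\le2$, we get $V_n=O(n^{1-p/2})=O(n^\beta)$.

*Lower bound on $V_n$.* Let Nature play uniformly. Since $|U_n|+Z_n\ge|X_n|$, one of $\mathbb E|U_n|$ and $\mathbb EZ_n$ is $\Omega(\sqrt n)$. Jensen's inequality, (6) and $q\le p$ give $V_n=\Omega(n^\beta)$.

*Upper bound on $M_n$.* Take $B_t=3+t^\gamma$. Then $|U_t|\le B_t+1$, so the first term of (6) is $O(t^\alpha)$. Moreover,

$$
U_t^2-U_{t-1}^2\le-2B_t|c_t|+2U_{t-1}\xi_t+9.
$$

Summing over $s<t\le2s$ gives

$$
2B_s(Z_{2s}-Z_s)\le U_s^2+9s+2\sum_{s<t\le2s}U_{t-1}\xi_t .
$$

The last sum has $L^2$ norm at most $\sqrt s\,(B_{2s}+1)$. Thus

$$
\|Z_{2s}-Z_s\|_{L^2}=O(s^\gamma+s^{1-\gamma}+\sqrt s)=O(s^{1-\gamma}).
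$$

Summing over dyadic blocks gives $\|Z_{2s}\|_{L^2}=O(s^{1-\gamma})$. Therefore $\mathbb E\max_{s<t\le2s}D_t=O(s^{1-p\gamma})=O(s^\alpha)$. Since $\alpha>0$, a further dyadic sum gives $M_n=O(n^\alpha)$.

*Lower bound on $\underline M_n$.* Apply Lemma A.4 with uniform $b$ and

$$
h=\tfrac12n^{2\gamma-1},\qquad\rho=\tfrac12n^{-\gamma},\qquad w=h|c|.
$$

Its hypothesis holds because $h|c|+\theta c\ge0$ for $|\theta|\le h$. Some $t\le n$ therefore has $\mathbb E|U_t|+h\,\mathbb EZ_t\ge n^\gamma/32$. So either $\mathbb E|U_t|\ge n^\gamma/64$ or $\mathbb EZ_t\ge n^{1-\gamma}/32$. In both cases, (6), Jensen's inequality and $t\le n$ give $\mathbb ED_t=\Omega(n^\alpha)$. ∎

**Proof of Theorem 4.5.** The player chooses $a,c\in\{\pm1\}$ and $z\in\{0,1\}$. Nature chooses $b\in\{\pm1\}$ and $e\in\{0,1\}$. The payoff is $(w+u,w-u)$, where

$$
(u,w)=\begin{cases}(ab-c,\ z),&e=1,\\(ab-cz,\ 0),&e=0.\end{cases}
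$$

*Known horizon.* Use Lemma A.2 with $A_t=(n-t+1)/4$. Given $\theta=\theta_t$, draw $a$ uniformly, choose $c$ with $c\theta=|\theta|$, and independently set $z=1$ with probability $|\theta|/2$. Let $Y=w+\theta u+\theta^2/4$.

- If $e=1$, then $\mathbb EY\le-|\theta|/4$ and $|Y|\le z+2|\theta|$, so $\mathbb EY^2\le9|\theta|$.
- If $e=0$, then $\mathbb EY=-\theta^2/4$ and $|Y|\le2|\theta|$, so $\mathbb EY^2\le4\theta^2$.

In both cases $\mathbb E[Y+Y^2/36]\le0$. Lemma A.1 gives $\mathbb E(\sum_{t\le n}Y_t)_+\le36$. Since $u_t^2\le4$, Lemma A.2 yields

$$
\mathbb ED_n\le\frac14+36+\sum_{t=1}^n\frac4{n-t+1}\le41+4\log n.
$$

*Unknown horizon.* Given $\theta$, Nature draws $b$ uniformly and independently sets $e=1$ with probability $|\theta|$. For every action of the player,

$$
\mathbb E[w+\theta u]=|\theta|(z-\theta c)-(1-|\theta|)\theta cz\ge-\theta^2.
$$

Lemma A.4 applies with $h=n^{-1/3}/8$ and $\rho=4h$. It gives $\underline M_n\ge n^{1/3}/128$. ∎

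## D Proof of the Lower Bounds in the Mean Model

**Proof of Theorem 4.6.** The player chooses $(x_1,x_2,z_1,z_2)\in[0,1]^2\times[-1,1]^2$, and Nature chooses $(y_1,y_2)\in\{\pm1\}^2$. Set

$$
u=z_1+z_2+x_1y_1-x_2y_2,\qquad w=z_1y_1+z_2y_2,
$$

$$
g=\big(w+u,\ w-u,\ x_1-\tfrac14,\ \tfrac14-x_2\big).
$$

The payoff is affine in the player's choice. This is therefore the mean model of the game whose pure actions are the $16$ vertices of the box. For every $\theta$,

$$
w+\theta u+\theta^2(x_1-x_2)=(z_1+\theta x_1)(y_1+\theta)+(z_2-\theta x_2)(y_2+\theta).\tag{7}
$$

*Part a.* For $n=1$, play zero. Otherwise let $\nu=\lfloor n/2\rfloor$. For $s=1,\ldots,\nu$, choose

$$
(x_1,x_2)=(0,s/\nu)\ \text{ in round }s,\qquad(x_1,x_2)=(s/\nu,0)\ \text{ in round }n+1-s.
$$

If there is a middle round, use $(0,0)$. Both $x_1$ and $x_2$ sum to $(\nu+1)/2\in[n/4,\,n/4+1/2]$. So the last two coordinates end at most $1/2$.

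Let $A_t=1+\sum_{s\le t}(x_{2,s}-x_{1,s})$, so that $A_t\ge1$ and $A_n=1$. With $\theta_t$ as in Lemma A.2, play $z_1=-\theta_tx_1$ and $z_2=\theta_tx_2$. By (7),

$$
w_t+\theta_tu_t+(A_{t-1}-A_t)\theta_t^2=0.
$$

In rounds $t=s$ and $t=n+1-s$, we have $|u_t|\le2s/\nu$ and

$$
A_t\ge1+\frac{s(s-1)}{2\nu}\ge\frac{s^2}{2\nu}.
$$

Each of these $2\nu$ rounds has $u_t^2/(4A_t)\le2/\nu$. A middle round has $u_t=0$. Lemma A.2 gives $W_n+|U_n|\le5$.

*Part b.* Put $\rho=\min\{1/(40m),\,1/(4\sqrt n)\}$. Start from $s_0=0$, and write $\theta_t=1/2+s_t/4$. In round $t$, Nature draws $y_1,y_2$ independently with mean $-\theta_{t-1}$ and sets

$$
s_t=s_{t-1}+\rho(1-s_{t-1}^2)(y_1-y_2).
$$

Since $\rho\le1/4$, this martingale stays in $[-1,1]$. Hence $\theta_t\in[1/4,3/4]$. Define

$$
P_t=\sum_{t'\le t}(x_{1,t'}-x_{2,t'}),\qquad F_t=W_t+\theta_tU_t+\theta_t^2P_t.
$$

The first two constraints give $W_t+\theta_tU_t\le D_t$, and the last two give $P_t\le2D_t$. Thus $F_t\le3D_t$ and $\theta_t^2P_t\ge F_t-3D_t$. Since $\theta_t^2\ge1/16$,

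$$
P_t\ge16(F_t-3D_t),\qquad\text{with }F_t-3D_t\le0.\tag{8}
$$

Condition on the past and on the player's choice in round $t$, which together determine $P_t$. The right side of (7) has mean zero at $\theta=\theta_{t-1}$. The conditional mean of $F_t-F_{t-1}$ is therefore $G_t+\kappa_tP_t$, where

$$
G_t=\operatorname{Cov}(\theta_t,u_t)=\frac\rho4(1-s_{t-1}^2)(1-\theta_{t-1}^2)(x_{1,t}+x_{2,t})\ge0,
$$

$$
\kappa_t=\operatorname{Var}(\theta_t)\le\rho^2/8 .
$$

Let $f_k=\mathbb EF_{km}$ and $H=\max_{k\le K}\mathbb ED_{km}$. Within block $k$, we have $P_t\ge P_{(k-1)m}-m$. Applying (8) at the start of the block gives

$$
f_k\ge(1+2m\rho^2)f_{k-1}+\mathbb E\sum_{(k-1)m<t\le km}G_t-6m\rho^2H-\frac{m^2\rho^2}8 .
$$

We have $f_0=0$ and $n\rho^2\le1/16$, so $1\le(1+2m\rho^2)^k\le2$ for $k\le K$. Unrolling the recursion gives

$$
3H\ge f_K\ge\mathbb E\sum_{t\le n}G_t-H-\frac{nm\rho^2}4.\tag{9}
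$$

Next, $\mathbb Es_n^2\le2n\rho^2\le1/8$. By Kolmogorov's maximal inequality, with probability at least $1/2$ we have $|s_t|\le1/2$ for all $t\le n$. On this event,

$$
G_t\ge\frac\rho4\cdot\frac34\cdot\frac{39}{64}\,x_{2,t}\ge\frac{\rho\,x_{2,t}}{10}.
$$

The fourth constraint gives $\sum_{t\le n}x_{2,t}\ge n/4-D_n$. Hence

$$
\mathbb E\sum_{t\le n}G_t\ge\frac\rho{10}\Big(\frac n8-H\Big).
$$

Substituting in (9) and using $m\rho\le1/40$ gives

$$
5H\ge\frac{n\rho}{80}-\frac{n\rho}{160}=\frac{n\rho}{160}.
$$

Thus $H\ge n\rho/800\ge\min\{K,\sqrt n\}/32000$.

Taking $m=1$ gives $\underline M_n=\Omega(\sqrt n)$. Part a shows that the target is approachable, so Blackwell's theorem gives $M_n=O(\sqrt n)$.

*Part c.* Fix $x_2=1/4$, so that the fourth coordinate vanishes. Part b still applies. At a known horizon, choose $x_1=0$ in the first $\nu$ rounds, $x_1=1/2$ in the last $\nu$ rounds, and $x_1=1/4$ in a middle round. The third coordinate ends at zero.

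Define $A_t,z_1,z_2$ as in part a. Now $A_t=1+\min\{t,n-t\}/4$ and $|u_t|\le2$. Lemma A.2 gives $D_n\le1+\sum_{t\le n}1/A_t=O(\log n)$. ∎

**Proof of Corollary 4.7.** Necessity follows from $V_n\le M_n=O(\sqrt n)$.

For sufficiency, take an instance $(g,C)$ with deficit $D_t$ and a number $q\in[1,2]$. Form a new instance with payoffs $(g,0)$ and convex target

$$
\{(v,\zeta):\zeta\ge\operatorname{dist}(v,C)^q\}.
$$

By Lemma A.3, its deficit is $\Theta(t^{1-q}D_t^q)$.

Apply this with $q=2-2\alpha$ to the game of Theorem 4.6. Part a gives $V_n=O(1)$. Part b with Jensen's inequality, and Blackwell's pathwise bound, give $\underline M_n\asymp M_n=\Theta(n^\alpha)$.

Next take the two-expert game with $x\in[-1,1]$, $y\in\{\pm1\}$, $u=y$, $w=-xy$ and target $\mathbb R^2_-$. It is approachable, since the player can respond with the sign of $\mathbb Ey$. Uniform play by Nature forces $\mathbb ED_n\ge\mathbb E|U_n|=\Omega(\sqrt n)$. The same transformation with $q=2-2\beta$ gives $V_n\asymp M_n=\Theta(n^\beta)$.

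Finally, play the two transformed games in parallel, with product action sets and the product target. The deficit is comparable to the sum of the two deficits. Since $\beta\le\alpha$, this instance has $V_n=\Theta(n^\beta)$ and $\underline M_n\asymp M_n=\Theta(n^\alpha)$. ∎
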